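# Recycling Function Evaluations without Geometry Control: A Sharp Threshold for Zeroth-Order Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order method can obtain curvature at no extra cost by fitting a quadratic to evaluations it has already made. Existing analyses either assume that the recycled points are well placed or intervene to make them so. We determine when the iterates place themselves. The method we study evaluates the objective once per iteration, at the minimizer of a quadratic interpolant in $d$ variables, and admits each new point to the fit after a lag of $\ell\ge0$ iterations. We prove that well-poised Q-superlinear convergence is possible if and only if $\ell\ge(d^2-d-4)/4$. When this holds, it occurs near every nondegenerate minimizer of every non-quadratic analytic function, from almost every sufficiently small initial design with suitable radii, and we find its exact order. The method without lag therefore works in the plane, where its typical order is $1.174$ per evaluation. For $d\ge3$, no rule that discards points within a bounded time can keep a lag-free Q-superlinear run well poised. If finite-difference gradients are recycled instead, no lag is needed in any dimension. The common cause is that the search directions converge to a self-dual polygon with $d+2+2\ell$ vertices.

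## 1. Introduction

Function evaluations are the main cost of zeroth-order (ZO) optimization, and a Hessian in $d$ variables takes about $d^2/2$ of them. It is therefore attractive to extract curvature from evaluations that are already available.

The ZO-SAH method of Kim, Lee, Lee and Kim [1] does this in two-dimensional subspaces, by fitting a quadratic to points from the two preceding steps. Its analysis has one assumption specific to this idea: the design matrix $\Phi$ of the fit must satisfy $\lambda_{\min}(\Phi^\top\Phi)\ge\gamma$. But recycled points are produced by the iteration, so the user cannot choose them to satisfy such a condition. This raises two questions. Do recycled points stay well placed on their own? Is there anything special about two dimensions?

We answer both for the purest form of reuse, in which every evaluation after the initial design is made at the minimizer of a model. There are no geometry steps, restarts or random perturbations. Throughout, $d\ge2$ is the dimension of the space, or fixed subspace, in which the method works.

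- **The plane.** Interpolating the last six values converges superlinearly and keeps its own points well placed. The typical order per evaluation is the cube root of the golden ratio.
- **Higher dimensions.** For $d\ge3$, every Q-superlinear run of the corresponding method loses poisedness. This holds for every objective and every rule that discards points within a bounded time.
- **An exact remedy.** Delaying each new point by $\ell$ iterations removes the obstruction exactly when $\ell\ge(d^2-d-4)/4$. This gives, in every dimension, a superlinearly convergent method with one evaluation per iteration and no geometry control.
- **Recycled gradients.** The symmetric multipoint secant method converges at its full order in every dimension without the usual linear independence hypothesis.

The convergence results are local and hold outside an algebraic set of initial shapes.

## 2. Related work

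**Interpolation methods.** In one variable, successive parabolic interpolation needs no safeguard locally and has order about $1.325$ [2, 3]. Winfield [4] used quadratic interpolation of stored values in several variables. Later methods maintain the geometry of the sample set explicitly [5, 6].

Fasano, Morales and Nocedal [7] observed that omitting the geometry phase often works in practice. Scheinberg and Toint [8] showed by example that it can cause convergence to a nonstationary point. They also proved global convergence of a self-correcting method that confines geometry steps to a criticality test. Recent methods control the sample set through random subspaces [9, 10] or extra evaluations [11]. We know of no earlier superlinear convergence theorem for unsafeguarded successive quadratic interpolation in any dimension $d\ge2$.

**Multipoint secant methods.** The classical order of the sequential secant method, the positive root of $\tau^{d+1}=\tau^d+1$, is proved under a uniform general position hypothesis [12]. Stable variants enforce this hypothesis [13, 14]. The symmetric version that we study is due to Burdakov [15]. For it, we derive the hypothesis from the dynamics.

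**Self-dual polygons.** The limiting configurations below are known in geometry. They include Gauss's pentagramma mirificum, and belong to the theory of frieze patterns [16] and self-dual polygons [17]. Their periodicity is classical. We use the existence theorem and sequential parametrization of Lovász, Saks and Schrijver [18]. The new ingredients are that these polygons govern the iterations, and that their vertices can determine a quadratic form as soon as there are enough of them.

## 3. Preliminaries

**Rates of convergence.** Let $x^*$ be a local minimizer of $f$ with Hessian $H\succ0$. For iterates $x_k\ne x^*$, write
$$x_k-x^*=r_ku_k,\qquad \|u_k\|=1,\qquad \rho_k=r_{k+1}/r_k .$$
Convergence is *Q-superlinear* if $\rho_k\to0$. In that case $-u_k$ is asymptotically the direction of the next step. Convergence has *exact order* $\tau$ if $e^{-C\tau^k}\le r_k\le e^{-c\tau^k}$ for some $c,C>0$ and all large $k$.

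**Poisedness.** Put
$$D=d(d+1)/2,\qquad p=D+d+1,$$
and let $\phi(u)\in\mathbb R^D$ list the quadratic monomials of $u$. A quadratic polynomial has $p$ coefficients. List an interpolation set from oldest to newest, with directions $u_1,\dots,u_p$.

Along a superlinear run the points lie at widely separated scales. The newest fixes the constant term, the $d$ before it fix the gradient, and the $D$ oldest fix the Hessian. The relevant matrices are
$$\Phi=[\phi(u_1),\dots,\phi(u_D)]^\top,\qquad U=[u_{D+1},\dots,u_{D+d}].$$
A run is *well poised* if their smallest singular values are bounded away from zero for all large $k$. This is a scale-free version of the condition in [1]. The normalization is needed because unnormalized rows tend to zero as the points converge.

## 4. Curvature from recycled evaluations

### 4.1 Two reuse schemes

> **Algorithm 1: Value reuse with lag $\ell$.**
> **Input:** points $x_1,\dots,x_N$, where $N=p+\ell$.
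> For $k=1,2,\dots$:
> 1. Interpolate $f$ at $x_k,\dots,x_{k+p-1}$ by a quadratic.
> 2. Let $x_{k+N}$ be its stationary point, and evaluate $f$ there.

For $\ell=0$ this is successive quadratic interpolation. A lag of $\ell$ arises when $\ell+1$ evaluations run in a pipeline.

The second scheme follows ZO-SAH in computing a finite-difference gradient at each iterate and recycling those evaluations.

> **Algorithm 2: Gradient reuse.**
> **Input:** points $x_1,\dots,x_N$, where $N=d+1$.
> Let $\hat g_j$ be the forward-difference gradient at $x_j$ with increment $\epsilon_j$, and let $s_j=x_j-x_{j+1}$.
> For $k=1,2,\dots$:
> 1. Find the symmetric $A$ with $s_i^\top As_j=s_i^\top(\hat g_j-\hat g_{j+1})$ for $k\le i\le j<k+d$.
> 2. Set $x_{k+N}=x_{k+d}-A^{-1}\hat g_{k+d}$.

For Algorithm 2, *well poised* means that any $d$ consecutive directions are uniformly linearly independent. We treat both schemes with the following parameters, and put $n=2m+d-2$.

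| | $N$ | $M$ | $m$ | $n$ |
|---|---|---|---|---|
| Algorithm 1 | $p+\ell$ | $D$ | $\ell+2$ | $d+2+2\ell$ |
| Algorithm 2 | $d+1$ | $d$ | $2$ | $d+2$ |

### 4.2 Convergence analysis

**Assumptions 1 (Objective).** For some integer $q\ge3$, the function $f$ is $C^{q+1}$ near $x^*$ and
$$f(x^*+x)=f(x^*)+\tfrac12x^\top Hx+T(x)+O(\|x\|^{q+1}),$$
where $H\succ0$ and $T$ is a nonzero homogeneous polynomial of degree $q$. In Algorithm 2, $0<\epsilon_j\le\|x_j-x_{j-1}\|^{q^2}$ for $j\ge2$, and $\epsilon_1=\epsilon_2$.

Every non-quadratic analytic function has such an expansion at a nondegenerate minimizer. The typical case is $q=3$.

**Assumptions 2 (Initial design).** As $h\downarrow0$,
$$x_j=x^*+h^{e_j}(z_j+o(1)),\qquad 1=e_1\le\dots\le e_N<2 .$$
Either the $e_j$ are strictly increasing, or $\gcd(N,M)=1$.

Such designs do not require knowledge of $x^*$. One can take $x_j=\hat x+h^{e_j}z_j$ for any guess $\hat x$ within $h^2$ of $x^*$.

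**Theorem 1 (Convergence without geometry control).** *Consider Algorithm 1 with $\ell\ge(d^2-d-4)/4$, or Algorithm 2, under Assumptions 1 and 2. For all $(z_1,\dots,z_N)$ outside a proper algebraic subset, and all sufficiently small $h$:*

1. *Every step is defined. The model Hessians are positive definite and converge to $H$.*
2. *The iterates converge Q-superlinearly to $x^*$. Their exact order is the root $\tau>1$ of*
$$\tau^N=\tau^M+q-2 .$$
3. *The run is well poised, and the lines $\mathbb Ru_k$ converge to a cycle of period $n$.*

When $\gcd(N,M)=1$, all radii may be equal. By dominated convergence, independent uniform points in a ball of radius $h$ containing $x^*$ then succeed with probability tending to one as $h\to0$. This covers Algorithm 2 in every dimension. It also covers Algorithm 1 in every dimension with, for example, $\ell=D-d$.

The condition on $\ell$ cannot be weakened, and a better choice of the discarded point cannot replace the lag. By a *replacement method* we mean one that keeps $p$ points, evaluates $f$ at the stationary point of their quadratic interpolant, and immediately substitutes the new point for one of them. The choice is arbitrary. A run has *bounded age* if every point is discarded within a fixed number of iterations.

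**Theorem 2 (Necessity).** *Let $f$ be $C^2$ near a minimizer $x^*$ with $H\succ0$. In each of the following cases, no run converging Q-superlinearly to $x^*$ is well poised:*

*(a) Algorithm 1 with $\ell<(d^2-d-4)/4$;*

*(b) any replacement method with bounded age, when $d\ge3$.*

Both theorems rest on one geometric object. A *polar cycle* is a sequence $(v_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ in which any $d$ consecutive vectors are independent and
$$v_i\cdot v_j=0\quad\text{whenever } m\le|i-j|\le m+d-2. \tag{1}$$
Both $v_i$ and $v_{i+n}$ are orthogonal to the $d-1$ vectors $v_{i+m},\dots,v_{i+m+d-2}$. They are therefore parallel, so the lines $\mathbb Rv_i$ have period $n$.

**Theorem 3 (Polar cycles and quadrics).** *Let $d,m\ge2$. There is a polar cycle in which any $D$ consecutive vectors $\phi(v_i)$ are independent if and only if $n\ge D$.*

**Sketch of proof.** Normalize $H=I$. Two consecutive models differ by a quadratic that vanishes at their common points. In a well-poised superlinear run, the gradient of this difference points along the new iterate and is almost orthogonal to $d-1$ earlier directions. This forces (1) in the limit, so only $n$ directions are visited. A Hessian needs $D$ of them, and $n\ge D$ is the stated condition on $\ell$.

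Conversely, we construct the cycles of Theorem 3 by inserting two vertices at a time. Near such a cycle, $r_{k+N}\asymp r_k^{q-2}r_{k+M}$. The errors in (1) are then summable, and periodicity prevents them from being amplified. An algebraic argument shows that almost every initial design reaches this regime. Appendix A gives the complete proofs. ∎

**Discussion.** A finite-difference Newton method has order $2$ per $p$ evaluations. Algorithm 1 with the smallest admissible lag has a higher order per evaluation in every dimension. Indeed, that lag satisfies $\ell\le D-p/2$. For $t=2^{1/p}$ we get $t^N\le\sqrt2\,t^D<t^D+1$, so $\tau>2^{1/p}$.

The results assume exact values and exact arithmetic. They do not cover the least-squares fit, clipping or subspace switching of ZO-SAH. Theorem 2 asserts loss of poisedness, not divergence. Finally, when $\gcd(N,M)>1$ and all radii have the same order, we prove convergence only for an open set of shapes (Lemma A.4). This last case includes the planar method without lag.

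## 5. Illustrative example

Take $H=I$, $q=3$ and $\ell=0$.

In the plane, the limiting directions are $v,w,v^\perp,w^\perp$, repeated. Any three consecutive lines are distinct and so determine a $2\times2$ Hessian. The errors satisfy $r_{k+6}\asymp r_kr_{k+3}$, which gives
$$\tau=\big((1+\sqrt5)/2\big)^{1/3}\approx1.174 .$$

In three dimensions, a polar cycle is
$$(1,0,0),\quad(1,-1,0),\quad(0,1,-1),\quad(0,0,1),\quad(1,1,1).$$
The form $x_2(x_1+x_2+x_3)-3x_1x_3$ vanishes on all five lines. Evaluations along them cannot detect this component of the Hessian. A lag of one lengthens the cycle to seven lines, which can determine all six components.

## 6. Conclusion

Recycled evaluations organize themselves into a finite cycle of directions, and the length of that cycle decides whether they determine a Hessian. With values alone and no lag, they do so in dimension two and in no higher dimension. A lag of $\lceil(d^2-d-4)/4\rceil$, or the reuse of gradients, gives well-poised superlinear convergence in every dimension. It remains open whether ill-poised runs below the threshold typically converge, and at what rate.

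# Appendix

The appendix contains:

1. the proof of Theorem 3 (Section A.1);
2. the proof of Theorem 1 (Sections A.2–A.4);
3. the proof of Theorem 2 (Section A.5).

## A. Convergence analysis

### A.1 Proof of Theorem 3

Necessity follows from periodicity. We prove sufficiency.

Call $(v_0,\dots,v_{n-1})$ an *orthogonal tuple* if it satisfies (1). Since $n-m=m+d-2$, this means that vectors at cyclic distance at least $m$ are orthogonal. The condition is invariant under cyclic shifts, and we read indices modulo $n$. A tuple is in *general position* if any $d$ of its vectors are independent. An orthogonal tuple in general position is a polar cycle.

The theorem of [18] states that a graph on $n$ vertices is $(n-d)$-connected if and only if its vertices can be assigned vectors in general position in $\mathbb R^d$, with nonadjacent vertices receiving orthogonal vectors. The graph joining vertices at cyclic distance less than $m$ is $(2m-2)$-connected [19], and $2m-2=n-d$. Hence orthogonal tuples in general position exist.

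**Generic tuples.** Let $\mathcal V_m$ consist of the orthogonal tuples in which, for each $j<n$, the vectors $v_i$ with $\max(0,j-m-d+2)\le i\le j-m$ are independent. Starting from $n$ free vectors, project each in turn onto the orthogonal complement of these predecessors. This defines a rational map from a nonempty Zariski-open set onto $\mathcal V_m$. Consequently, finitely many polynomials, none identically zero on $\mathcal V_m$, are simultaneously nonzero at some point of $\mathcal V_m$.

Put
$$S_i=v_iv_i^\top,\qquad E_i=v_iv_{i+1}^\top+v_{i+1}v_i^\top,\qquad \mathcal S=\operatorname{span}\{S_i\}.$$
Call an orthogonal tuple *generic* if it is in general position and every subfamily of these $2n$ matrices has the largest rank it attains on $\mathcal V_m$. Generic tuples exist by the preceding paragraph, and they form an open subset of the orthogonal tuples.

The maximal ranks are attained among tuples in general position, so they are invariant under cyclic shifts. Let $\mathrm{rk}_m$ be the generic dimension of $\mathcal S$.

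**Lemma A.1.** *Let $d\ge3$. For a generic tuple, the $E_i$ span at least $\min(2,D-\mathrm{rk}_m)$ dimensions modulo $\mathcal S$.*

*Proof.* Suppose they span at most one dimension. We show that the $S_i$ and $E_i$ together span all symmetric matrices.

Say that a symmetric bilinear form $Q$ *contains* a tuple if it annihilates all $S_i$ and $E_i$. Equivalently, it vanishes on every plane $\operatorname{span}(v_i,v_{i+1})$. By shift invariance, either all $E_i$ lie in $\mathcal S$, or each one spans all the others modulo $\mathcal S$. In both cases, a form that annihilates all $S_i$ and one $E_i$ of a generic tuple contains it.

Let $Q$ contain a generic tuple. Fix $i$, put $j=i+m$, and make the replacements
$$v_i\to v_i+tv_{i+1},\qquad v_j\to v_j+t'v_{j-1}.$$
The vector $v_{i+1}$ is orthogonal to $v_{j+1},\dots,v_{j+d-2}$, and $v_{j-1}$ is orthogonal to $v_{i-d+2},\dots,v_{i-1}$. So all required orthogonalities persist, except possibly the one between positions $i$ and $j$.

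Since $v_{j-1},\dots,v_{j+d-2}$ is a basis, $v_i\cdot v_{j-1}\ne0$. For small $t$, the remaining equation can therefore be solved with $t'=O(t)$. The new tuple is generic. The form $Q$ annihilates all its squares and its $E_i$, so it contains the new tuple.

We show by induction on $r\le d-1$ that $Q(v_i,v_{i+s})=0$ for all $i$, all $0\le s\le r$, and every generic tuple that $Q$ contains. This holds for $r=1$. If $1\le r\le d-2$, the replacement leaves $v_{i-r}$ fixed, because $0<r<n-m$. Applying the hypothesis to both tuples gives
$$Q(v_{i-r},v_i)=Q(v_{i-r},v_i+tv_{i+1})=0,$$
so $Q(v_{i-r},v_{i+1})=0$. At $r=d-1$ we conclude that $Q=0$. ∎

**Lemma A.2.** *Let $d\ge3$ and $m\le s\le m+d-3$. For a generic tuple with parameter $m$,*
$$\mathrm{rk}_{m+1}\ge\dim(\mathcal S+\mathbb RE_s).$$
*If $s>m$, then also $\mathrm{rk}_{m+1}\ge\dim(\mathcal S+\mathbb RE_s+\mathbb RE_0)$.*

*Proof.* We double one vertex and cut the opposite corners, as in knot insertion for splines. For positive weights $\alpha_m,\dots,\alpha_{m+d-2}$, define
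$$v'_k=\begin{cases}v_k,&0\le k\le m,\\ \alpha_kv_{k-1}-\alpha_{k-1}v_k,&m<k\le m+d-2,\\ v_{k-1},&m+d-1\le k\le n+1.\end{cases}$$
In particular, $v'_0=v'_{n+1}=v_0$.

This is an orthogonal tuple for $m+1$. To check this, let $m+1\le k'-k\le m+d-1$, let $v_i$ occur in $v'_k$, and let $v_{i'}$ occur in $v'_{k'}$. Then $i'-i\ge k'-k-1\ge m$. The bound $i'-i\le m+d-2$ follows in three cases:

- If $i'=k'$, then $i'\le m+d-2$ and $i\ge0$.
- If $i=k-1$, then $i\ge m$ and $i'\le n$.
- Otherwise, $i'-i=k'-k-1$.

Any $d-1$ consecutive vectors among $v'_0,\dots,v'_{m+d-2}$ span the same space as the original vectors with those indices. Thus $v'\in\mathcal V_{m+1}$.

Choose $\xi\in\operatorname{span}(v_m,\dots,v_{m+d-2})$ with $\xi\cdot v_k=\alpha_k$ for $m\le k\le m+d-2$. Then $\xi\perp v'_{m+1},\dots,v'_{m+d-2}$. Make the replacements
$$v'_0\to v_0+t\xi,\qquad v'_{m+d-1}\to v'_{m+d-1}+t'v'_{m+d}.$$
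Since $v'_{m+d}\perp v'_1,\dots,v'_{d-2}$, only the orthogonality between these two positions can fail. It is restored by some $t'=O(t)$, because $v_0\cdot v'_{m+d}=v_0\cdot v_{m+d-1}\ne0$. For small $t$ the new tuple lies in $\mathcal V_{m+1}$.

Subtract its last square from its first, divide by $t$, and let $t\to0$. Rank cannot increase in a limit, so
$$\mathrm{rk}_{m+1}\ge\dim\operatorname{span}\big(\{v'_kv_k'^\top\}_k\cup\{v_0\xi^\top+\xi v_0^\top\}\big).$$

Now take a second limit, with
$$\alpha_m\gg\dots\gg\alpha_s=\alpha_{s+1}\ll\dots\ll\alpha_{m+d-2},$$
and with $\alpha_{m+d-2}\ll\alpha_m$ if $s>m$. Here $\ll$ means that the ratio tends to zero. The lines of $v'$ tend to those of
$$v_0,\dots,v_s,\ v_s-v_{s+1},\ v_{s+1},\dots,v_n,$$
whose squares span $\mathcal S+\mathbb RE_s$.

If $s>m$, then $\xi/\alpha_m$ tends to a vector orthogonal to $v_{m+1},\dots,v_{m+d-2}$ but not to $v_m$. That vector lies in $\operatorname{span}(v_0,v_1)$ and is not a multiple of $v_0$. It therefore contributes $E_0$ modulo $\mathcal S$. ∎

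**Completion of the proof.** We claim that $\mathrm{rk}_m=D$ whenever $n\ge D$. For $d=2$, three distinct lines have independent squares, so the claim holds.

Let $d\ge3$. Then $\mathrm{rk}_2=d+2$, since any $d+1$ of $d+2$ vectors in general position can be covered by two hyperplanes that miss the remaining one. By Lemma A.2, $\mathrm{rk}_m$ is nondecreasing. If $\mathrm{rk}_m<D$, then Lemma A.1 and shift invariance show that no $E_i$ lies in $\mathcal S$, so the rank increases strictly. This settles $d=3$.

Let $d\ge5$ and $\mathrm{rk}_m\le D-2$. If $E_{m+1}$ and $E_{m+2}$ were parallel modulo $\mathcal S$, all the $E_i$ would be, by shift invariance. This contradicts Lemma A.1. So one of the two is independent of $E_0$ modulo $\mathcal S$, and Lemma A.2 gives $\mathrm{rk}_{m+1}\ge\mathrm{rk}_m+2$. By induction, $\mathrm{rk}_m=\min(n,D)$.

For $d=4$ it suffices to treat $m=4$, where $n=D=10$. The columns of
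$$\begin{pmatrix}1&0&0&1&0&0&0&1&1&0\\0&1&0&0&1&0&0&0&1&1\\0&0&1&1&0&1&0&0&0&1\\0&0&0&1&1&1&1&-1&-1&-1\end{pmatrix}$$
form a tuple $(v_0,\dots,v_9)\in\mathcal V_4$. A quadratic form $Q$ vanishing on them has zero diagonal. The columns $v_4,v_5,v_7,v_3,v_8,v_9$ then force $Q_{24},Q_{34},Q_{14},Q_{13},Q_{12},Q_{23}$ to vanish, in that order. This proves the claim.

Finally, take a generic tuple with $n\ge D$, and suppose that $S_j\in\operatorname{span}(S_0,\dots,S_{j-1})$ for some $j<D$. By shift invariance, every $S_i$ lies in the span of its $j$ predecessors. Then $\mathrm{rk}_m\le j$, a contradiction. So any $D$ consecutive squares are independent. ∎

### A.2 One step of the iteration

Both algorithms are affinely invariant, apart from the $O(\epsilon_j)$ errors in the gradients. Our conclusions are also invariant. We may therefore assume
$$x^*=0,\qquad f(x)=\tfrac12\|x\|^2+R(x).$$
Put $a=q-2$. Distances between directions are taken up to sign.

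Call a polar cycle of unit vectors *regular* if $T(v_i)\ne0$ for all $i$ and, for Algorithm 1, any $D$ consecutive $\phi(v_i)$ are independent. Regular cycles exist under the hypotheses of Theorem 1: take a cycle from Section A.1 and rotate it so that it avoids the zero set of $T$.

**Lemma A.3.** *For each regular cycle there are $\delta>0$ and $K>1$ with the following property. Suppose that $u_j$ is within $\delta$ of $v_j$ for $k\le j<k+N$, and that*
$$\theta_k:=r_k+\rho_k+\dots+\rho_{k+N-2}\le\delta .$$
*For Algorithm 2, suppose also that $\epsilon_j\le r_j^q$ for these $j$. Then $x_{k+N}$ is defined, the model Hessian is positive definite and within $Kr_k^a$ of $I$, and*
$$K^{-1}\le\frac{r_{k+N}}{r_k^a\,r_{k+M}}\le K, \tag{2}$$
$$|u_{k+N}\cdot u_{k+N-i}|\le K\theta_k\qquad(m\le i\le m+d-2). \tag{3}$$

*Proof.* By periodicity we may take $k=1$. Write $\theta=\theta_1$.

*Algorithm 1.* The model is $\frac12\|x\|^2+P(x)$, where $P(x)=c+g\cdot x+Q(x)$ interpolates $R$ and $Q$ is a quadratic form. Put $g=r_{D+1}\bar g$ and $c=r_{D+1}r_p\bar c$. The interpolation equations become
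$$\begin{aligned}Q(u_j)+\frac{r_{D+1}}{r_j}\,\bar g\cdot u_j+\frac{r_{D+1}r_p}{r_j^2}\,\bar c&=\frac{R(x_j)}{r_j^2},&&j\le D,\\ \frac{r_j}{r_{D+1}}\,Q(u_j)+\bar g\cdot u_j+\frac{r_p}{r_j}\,\bar c&=\frac{R(x_j)}{r_jr_{D+1}},&&D<j\le p.\end{aligned} \tag{4}$$

Every coefficient containing a ratio of radii with different indices is $O(\theta)$. Deleting those terms leaves a block triangular system with diagonal blocks $\Phi$, $U^\top$ and $1$. For small $\delta$, both that system and (4) have uniformly bounded inverses.

The right side of (4) is $r_1^a\big((T(u_1),0,\dots,0)+O(\theta)\big)$. Define a quadratic form $Q_1$ and a vector $\nu$ by
$$Q_1(u_1)=1,\qquad Q_1(u_2)=\dots=Q_1(u_D)=0,$$
$$\nu\cdot u_{D+1}=1,\qquad \nu\perp u_{D+2},\dots,u_{D+d}.$$
Solving (4) gives $Q=O(r_1^a)$ and
$$x_{N+1}=-(I+\nabla^2Q)^{-1}g=r_1^ar_{D+1}\big(T(u_1)\,Q_1(u_{D+1})\,\nu+O(\theta)\big).$$
On the cycle itself, $Q_1(u_{D+1})\ne0$, because $\phi(v_2),\dots,\phi(v_{D+1})$ are independent. For small $\delta$, the norm of the leading vector is therefore bounded above and away from zero. This gives (2). The definition of $\nu$ gives (3).

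*Algorithm 2.* Write $\hat g_j=x_j+G_j$, so that $G_j=r_j^{a+1}(\nabla T(u_j)+O(r_j))$. Put $\bar s_j=s_j/r_j=u_j-\rho_ju_{j+1}$ and $B=A-I$. Then
$$\begin{aligned}\bar s_i^\top B\,\bar s_j&=\bar s_i\cdot(G_j-G_{j+1})/r_j\qquad(1\le i\le j\le d),\\ x_{N+1}&=(I+B)^{-1}(Bx_{d+1}-G_{d+1}).\end{aligned} \tag{5}$$
By Euler's identity, the first right side equals $r_1^a(qT(u_1)+O(\theta))$ when $i=j=1$. In all other cases it is $O(r_1^a\theta)$.

Let $\nu\cdot u_1=1$ and $\nu\perp u_2,\dots,u_d$. Then $B=r_1^a(qT(u_1)\nu\nu^\top+O(\theta))$, and
$$x_{N+1}=r_1^ar_{d+1}\big(qT(u_1)(\nu\cdot u_{d+1})\,\nu+O(\theta)\big).$$
The factor $\nu\cdot u_{d+1}$ is bounded away from zero because $v_2,\dots,v_{d+1}$ are independent. Again (2) and (3) follow. ∎

### A.3 Stability near a regular cycle

We use the following elementary fact.

**(F)** If two unit vectors both have inner products of size at most $\sigma$ with the same $d-1$ uniformly independent unit vectors, then they are within $O(\sigma)$ of each other up to sign.

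Indeed, both are within $O(\sigma)$ of a unit normal to the span.

**Lemma A.4.** *For each regular cycle and all sufficiently small $\eta>0$, the conclusions of Theorem 1 hold whenever $u_j$ is within $\eta$ of $v_j$ for $1\le j\le N$ and*
$$r_1\le\eta,\qquad\rho_1,\dots,\rho_{N-1}\le\eta,\qquad r_1^ar_{M+1}\le\eta r_N .$$
*For Algorithm 2, we also require $\epsilon_j\le r_j^q$ for $j\le N$.*

*Proof.* We show inductively that Lemma A.3 applies at every step. All sums below range over the indices generated so far, and the constants do not depend on their number.

*Radii.* By (2), $\rho_N\le K\eta$ and
$$\rho_{k+N}\le K^2\rho_k^a\rho_{k+M}.$$
If $K^3\eta\le\frac12$, induction gives $\rho_k\le K\eta$ and $\rho_{k+N}\le\rho_k/2$. Hence $\sum\rho_k$, $\sum r_k$ and $\sum\theta_k$ are all $O(\eta)$.

For Algorithm 2 and $j>N$, (2) gives $r_j\ge K^{-1}r_{j-1}^{q-1}$. Thus $\epsilon_j=O(r_{j-1}^{q^2})$ is at most $r_j^q$ when $\eta$ is small.

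*Directions.* Set $u_j=v_j$ for $j\le0$, and put
$$\sigma_j=\max_{m\le i\le m+d-2}|u_j\cdot u_{j-i}| .$$
Then $\sigma_j=0$ for $j\le0$, and $\sigma_j\le2\eta$ for $j\le N$. For $j>N$, (3) gives $\sigma_j\le K\theta_{j-N}$. So $\sum\sigma_j=O(\eta)$.

Both $u_j$ and $u_{j-n}$ are almost orthogonal to $u_{j-m-d+2},\dots,u_{j-m}$. These vectors are uniformly independent by the induction hypothesis. By (F),
$$\operatorname{dist}(u_j,u_{j-n})\le C\sum_{j-n<i\le j}\sigma_i. \tag{6}$$
Summing (6) along a residue class modulo $n$ shows that $u_j$ is within $O(\eta)$ of $v_j$. For small $\eta$, this closes the induction.

It follows that $\rho_k\to0$, that the run is well poised, and that the model Hessians tend to $I$. By (6), the lines converge along each residue class.

*Order.* Put $L_k=-\ln r_k$ and $b=\ln K$, so that $L_k>b$. By (2) and $a\ge1$,
$$L_{k+N}-b\ge a(L_k-b)+(L_{k+M}-b),$$
$$L_{k+N}+b\le a(L_k+b)+(L_{k+M}+b).$$
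The sequence $\tau^k$ satisfies the corresponding equality. Comparison with its positive multiples gives $c\tau^k\le L_k\le C\tau^k$. ∎

### A.4 Proof of Theorem 1

It remains to show that almost every design reaches the situation of Lemma A.4.

**Step 1: The scales separate.** Extend the exponents by $e_{k+N}=ae_k+e_{k+M}$. The differences $\Delta_k=e_{k+1}-e_k$ satisfy the same recurrence. They are nonnegative, and $\Delta_N>0$ because $e_{N+1}\ge2>e_N$.

If the initial exponents increase strictly, all $\Delta_k$ are positive. Otherwise $\gcd(N,M)=1$. For $i\ge N$, positivity of $\Delta_i$ implies positivity of $\Delta_{i+N}$ and $\Delta_{i+N-M}$. Every large integer is a nonnegative integer combination of $N$ and $N-M$. In both cases, there is $k_0$ such that $\Delta_k>0$ for all $k\ge k_0$.

**Step 2: A rational recursion for the leading coefficients.** Put $t_k=h^{e_k}$, and suppose that $x_j=t_j(z_j+o(1))$ throughout the current window. Write (4) or (5) with $t_j$ in place of $r_j$ and $x_j/t_j$ in place of $u_j$. Divide the unknown model coefficients by $t_k^a$, where $k$ is the oldest index in the window.

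For Algorithm 2 we have $e_j\le(q-1)e_{j-1}$. Hence $\epsilon_j=o(t_j^q)$, and the difference errors vanish in the limit.

As $h\to0$, each ratio of $t$'s that appears either equals $1$ or tends to $0$. The equations therefore tend to a linear system whose entries are polynomials in the $z_j$. If this system is nonsingular, then
$$x_{k+N}=t_{k+N}(z_{k+N}+o(1)),$$
where $z_{k+N}$ is a rational function of the preceding $z_j$. The model Hessian tends to $I$ as $h\to0$.

The resulting recursion is (4) or (5) applied to the points $z_j$, with three changes:

- The remainder $R$ is replaced by $T$, and $G_j$ by $\nabla T(z_j)$.
- The inverse model Hessian in the step formula is replaced by $I$.
- Some of the terms carrying a ratio of radii with different indices are deleted.

The proof of Lemma A.3 used only upper bounds on the terms affected. Its nonsingularity assertion and the estimates (2) and (3) therefore also hold for this recursion.

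For $k\ge k_0$, all terms of the third kind are deleted. So, with $k_1=k_0+N$,
$$z_j\cdot z_{j-i}=0\qquad(j\ge k_1,\ m\le i\le m+d-2). \tag{7}$$

**Step 3: The recursion is generically nondegenerate.** Impose the following conditions up to index $k_1+n+N$:

- all the limiting systems are nonsingular;
- $T(z_j)\ne0$;
- any $d$ consecutive $z_j$ are independent;
- for Algorithm 1, any $D$ consecutive $\phi(z_j)$ are independent.

They require finitely many successively defined rational functions of $(z_1,\dots,z_N)$ to be nonzero. They hold outside a proper algebraic subset as soon as they hold at one point.

Take a regular cycle and set $z_j=\lambda^{\tau^j}v_j$ for $j\le N$. Since $a\tau^k+\tau^{k+M}=\tau^{k+N}$, estimates (2) and (3) and fact (F) show inductively that, for each fixed $j$,
$$\|z_j\|\asymp\lambda^{\tau^j},\qquad \mathbb Rz_j\to\mathbb Rv_j\qquad(\lambda\to0).$$
For small $\lambda$, all the conditions hold.

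**Step 4: Conclusion.** Fix a design satisfying these conditions. By (7), the vectors $z_{k_1},\dots,z_{k_1+n-1}$ form an orthogonal tuple, and the following vectors repeat its lines. By Step 3, its normalization is a regular cycle.

The exponents increase strictly from $k_0$ on, and $ae_{k_1}+e_{k_1+M}=e_{k_1+N}>e_{k_1+N-1}$. For small $h$, the points $x_{k_1},\dots,x_{k_1+N-1}$ therefore satisfy the hypotheses of Lemma A.4 for this cycle. ∎

### A.5 Proof of Theorem 2

Normalize as before. Now we know only that $R(x)=o(\|x\|^2)$. Suppose that a run is well poised and Q-superlinear.

**Lemma A.5.** *Let $y_j=r_ju_j$, $1\le j\le p-1$, satisfy $r_{j+1}\le\rho r_j$, and let the smallest singular value of $\Phi$ be at least $\gamma$. If $c+g\cdot x+Q(x)$ vanishes at these points and $\rho$ is sufficiently small, then*
$$|g\cdot u_j|\le C\rho\|g\|\qquad(D<j<p-1),$$
*where $C$ and the bound on $\rho$ depend only on $d$ and $\gamma$.*

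*Proof.* The equation at $y_{p-1}$ gives $|c|\le r_{p-1}\|g\|+r_{p-1}^2\|Q\|$. For $j\le D$, it follows that
$$|Q(u_j)|\le2\|g\|/r_D+\rho^2\|Q\|.$$
Hence $\|Q\|=O(\|g\|/r_D)$ and $c=O(r_{p-1}\|g\|)$. For $D<j<p-1$,
$$|g\cdot u_j|\le|c|/r_j+r_j\|Q\|=O(\rho\|g\|). \qquad∎$$

Consider two consecutive models, with gradients $g,g'$ at the origin and stationary points $x,x'$. The right side of (4) tends to zero, so both model Hessians tend to $I$. Since $\|x'\|=o(\|x\|)$,
$$g-g'=-x+o(\|x\|).$$
The difference of the models vanishes at the $p-1$ oldest points of the second interpolation set. Lemma A.5 gives:

**(O)** The direction of $x$ is asymptotically orthogonal to the directions in positions $D+1,\dots,D+d-1$ of the second interpolation set.

**Part (a).** For Algorithm 1, (O) says that $u_j\cdot u_{j-i}\to0$ for $m\le i\le m+d-2$. By (F), $\operatorname{dist}(u_{j+n},u_j)\to0$. The hypothesis on $\ell$ means $n<D$, so two rows of $\Phi$ become equal in the limit. This contradicts poisedness.

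**Part (b).** Ages are bounded and the sphere is compact. By a diagonal argument, there are times $k_\iota\to\infty$ such that, for each $t\in\mathbb Z$, the ages of the points at time $k_\iota+t$ are eventually constant and their directions converge. We work with this limiting two-sided run.

At a given time, let $b_1,\dots,b_{d+1}$ be the directions in positions $D+1,\dots,p$. The first $d$ form a basis. By (O),
$$b_{d+1}\perp b_1,\dots,b_{d-1}. \tag{8}$$
Positions never increase with time. If $j\ge i+2$, then when $b_j$ was the newest point, $b_i$ occupied one of the positions $D+1,\dots,D+d-1$. Thus (8) implies
$$b_i\perp b_j\qquad\text{whenever } |i-j|\ge2. \tag{9}$$

We claim that none of $b_2,\dots,b_d$ is ever discarded. Suppose $b_{i+1}$ is discarded, where $1\le i<d$, and let $W=\operatorname{span}(b_1,\dots,b_i)$. By (8) and (9), all $d+1-i$ directions after $b_i$ then lie in $W^\perp$. By (8), this remains true as long as only points after $b_i$ are discarded.

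Since ages are bounded, a point at or before $b_i$ is eventually discarded. The last $d+1-i$ directions then all become columns of $U$. But $\dim W^\perp=d-i$, so $U$ is singular. This proves the claim.

Two kinds of replacement remain. Discarding $b_{d+1}$ leaves all lines unchanged, by (8). Discarding $b_1$ or an older point shifts the list $(b_1,\dots,b_{d+1})$ by one place and appends a new direction. Bounded age forces infinitely many shifts in both time directions. By (9), they generate a polar cycle with $m=2$.

All directions in the limiting run therefore lie on at most $d+2$ lines. For $d\ge3$ we have $D>d+2$, so $\Phi$ has two equal rows. This contradicts poisedness. ∎
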